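\documentclass{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pf}{\noindent{\it Proof.} }

\title{Asynchronous firing in a highly connected random network with fast {\it Cl}-type inhibition is reliable only at threshold two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A random network of deterministic neurons with delayed fast {\it Cl}-type inhibition receives the same Poisson stimulus in several trials. Each neuron needs $m$ input impulses to fire. The trials start in the asynchronous state, which is stable under a condition imposed on the delays, and differ in an arbitrarily small fixed fraction of their initial spikes. The fraction of later spikes that recur in all of $k\ge2$ trials is found exactly in the limit of many connections per neuron. It equals $1$ for $m=2$ and is smaller than $1$ for every $m\ge3$, both for complete and for a class of partial inhibitory resets. For complete reset and $m\ge3$ it tends to zero only as $(\ln k)^{-(m-1)^2}$, and for $m=3$, $k=2$ it equals $(3-\sqrt5)/2$.
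\end{abstract}

\section{Introduction}

An isolated neuron that is given the same fluctuating stimulus several times answers with nearly the same spike train \cite{Bryant,Mainen}. In a recurrent network this reliability can be lost, because a small change of activity is passed on to other cells and multiplied \cite{London}. The share of spikes that remain fixed by the stimulus limits what can be coded by spike timing.

This question has been approached mainly in two ways. The first follows two copies of a network of binary units by a mean-field calculation \cite{Derrida,Vreeswijk}. Long persistence of the difference is proven in \cite{Chatterjee} for an approximating model, in which the update rules are in effect drawn afresh at each step. The second way relies mostly on simulation of spiking networks \cite{Monteforte,Lajoie}. It has shown that chaos need not destroy all reliability: in \cite{Lajoie}, a chaotic network repeats a sizeable part of its spikes in each of 30 trials. We know of no recurrent spiking network for which such partial reliability has been evaluated rigorously.

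Here we evaluate it, for any number of trials, for a class of inhibitory networks with fixed random wiring. The description is quantal in the sense of \cite{Stein}, and the answer is governed by the number of quanta that make a spike.

\subsection{Biological inspiration}

GABA$_a$ synapses open chloride channels, whose reversal potential lies near rest. Such a synapse removes excitation that is already present, and does little otherwise. Vidybida \cite{Vid} idealized its action as an instantaneous return to the resting state. He proved that a deterministic Poisson-driven neuron, which inhibits itself in this way through a delay line holding one impulse, has interspike intervals (ISIs) that are not Markov of any order. See \cite{Kravchuk,Vid2015} for the preceding results.

Those papers treat one neuron as the simplest model of a network with delays. Three matters are left open in \cite{Vid}: whether the final regime depends on the initial state, what happens if the reset is only partial, as it is in experiment \cite{Benardo}, and how close the output is to a renewal stream.

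We connect $N$ neurons of this kind by lines of this kind, with about $K$ lines per neuron, and consider the corresponding questions for the network. The number $K$ is large, $N\ge K$ is arbitrary, and the distribution of delays is such that asynchronous firing is stable. Trials that start in the asynchronous state and share the stimulus then behave as follows.
\begin{itemize}
\item If two impulses suffice to fire a neuron, the trials come to agree in all but a fraction of spikes that vanishes as $K\to\infty$.
\item If three or more are needed, trials that differ in a fixed fraction of initial spikes, however small, settle at an explicit level of partial agreement. At fixed $K$ they stay near it for a time exponential in $N$.
\item In the latter case, and for complete reset, the fraction of spikes common to $k$ trials tends to zero as a power of $1/\ln k$.
\item In either case the output of a typical neuron tends to a Poisson stream.
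\end{itemize}

Several ideas are borrowed. Comparing copies of a system that share their randomness is the method of \cite{Derrida}, and it is developed for recursions on trees in \cite{Aldous}. Macroscopic laws that hold for all states of one random net are discussed in \cite{Amari}. The differentiation in Lemma \ref{LPhi} is the Poisson form of Russo's formula \cite{Last}.

\section{Definitions and assumptions}

\subsection{Neuron without feedback}

A neuron starts at time $0$ and receives excitatory and inhibitory impulses. Fix integers $m\ge2$ and $L\ge1$, a time $\tau_0>0$, and put
$$n=m-1.$$
Fix also a finite nonempty set $\cA\subset\{0,1,2,\dots\}^n$ which contains, with each vector, all coordinatewise smaller ones. Let $A$ be the number of its elements.

An excitatory impulse is called {\it fresh} if it is the first one the neuron receives, or if at least $L$ inhibitory impulses have arrived since the previous excitatory one. Moments $t_1<\dots<t_m$ are called {\it admissible} if $(z_1,\dots,z_n)\in\cA$, where $z_\alpha$ is the number of inhibitory impulses arriving between $t_\alpha$ and $t_{\alpha+1}$.

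\begin{itemize}
\item Cond0: The spikes of a neuron up to time $t$ are a measurable function of the impulses it has received up to time $t$.
\item Cond1: The excitatory impulses of different neurons form independent Poisson streams of intensity $\lambda$. Together these streams are called the {\it stimulus}.
\item Cond2: Spikes occur only at moments of excitatory impulses.
\item Cond3: Let $t_1<\dots<t_m$ be consecutive excitatory impulses, with $t_1$ fresh. There is no spike at $t_1,\dots,t_{m-1}$. If $t_m-t_1\le\tau_0$, there is a spike at $t_m$ if and only if $t_1,\dots,t_m$ are admissible.
\end{itemize}

Cond0--Cond2 correspond to the conditions so named in \cite{Vid}. Cond3 replaces the remaining ones, and we call $m$ the {\it threshold}. The {\it complete reset} of \cite{Vid} is the case $L=1$, $\cA=\{0\}$. It includes the binding neuron with threshold $m$, and the leaky integrate-and-fire (LIF) neuron whose firing level lies strictly between $m-1$ and $m$ impulse heights. Larger sets $\cA$ describe partial reset, see the Appendix.

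\subsection{Feedback line action}

Time is measured in units of the longest delay. Let $\rho$ be a Lipschitz probability density on $\mathbb R$ whose support lies in $[\delta,1]$, $\delta>0$, and contains $1$.

\begin{itemize}
\item Prop1: Independently for each ordered pair $j,i\in\{1,\dots,N\}$, the delays of the lines from $j$ to $i$ form a Poisson process with intensity $(K/N)\rho$. This {\it wiring} is drawn once, independently of the stimulus. Autapses and parallel lines are allowed.
\item Prop2: A spike of $j$ enters every empty line leaving $j$. A line that already holds an impulse ignores the spike.
\item Prop3: After its delay, the line delivers one inhibitory impulse and becomes empty.
\item Prop4: $1+n\int e^{-\gamma t}\rho(t)\,dt\ne0$ for all complex $\gamma$ with $\operatorname{Re}\gamma\ge0$.
\end{itemize}

Prop4 is the linear stability condition for a constant firing rate. It excludes the oscillatory instability that delayed inhibition can cause \cite{Brunel}. For $m=2$ it holds for every $\rho$, since the integral has modulus less than $1$ when $\gamma\ne0$. For any $m$ it holds if $\|\rho-\rho_0\|_{L^1}<1/n$, where $\rho_0(t)=2(1-t)$ on $[0,1]$. Indeed, the transform of $\rho_0$ has real part $2(1-\cos\omega)/\omega^2\ge0$ at $\gamma=i\omega$, hence nonnegative real part in the whole half-plane.

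We use the scales
\begin{equation}\label{scales}
\mu=\lambda(AK)^{1/m},\qquad \nu=\frac{\mu}{K}=A\lambda^m\mu^{-n},\qquad M=N\nu,\qquad W=\frac{M}{(\ln K)^{2m+3}}.
\end{equation}
It will turn out that a neuron is inhibited at rate $\mu$ and fires at rate $\nu$. For $N\ge K\to\infty$ the number $W$ grows at least as a power of $K$. For fixed $K$ it is proportional to $N$.

\subsection{Repeated trials}

We run $r$ {\it trials} with the same wiring and the same stimulus. Each trial has an {\it initial list} of spikes $(j,s)$, where $j$ is a neuron and $s\in[-1,0)$. A neuron has at most one spike time in all the lists together. The listed spikes load the previously empty lines, and impulses due before time $0$ are discarded. The lists may depend on the wiring, but not on the stimulus.

Below, $I,J,G$ are nonempty subsets of $\{1,\dots,r\}$. In subscripts we write $a$ for $\{a\}$ and $aa'$ for $\{a,a'\}$. A spike is {\it common} to $I$ if the same neuron fires at exactly the same moment in all trials of $I$. For $B\subset[-1,\infty)$ put
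$$
Z_I(B)=\frac1M\,\#\{\text{spikes common to $I$ with time in $B$}\}.
$$
The lists are {\it $\varepsilon$-even} if $|Z_a([s,t))-(t-s)|\le\varepsilon$ for all $a$ and $-1\le s<t\le0$. This is what we mean by starting in the asynchronous state. They are {\it $\zeta$-separated} if, for all $a\ne a'$, at least $\zeta M$ spikes of list $a$ are missing from list $a'$.

\section{Results}

All three theorems assume Cond0--Cond3 and Prop1--Prop4, with the neuron model, $\lambda$ and $\rho$ fixed.

\begin{theorem}\label{T1}
There are numbers $1=c_1\ge c_2\ge\dots>0$, depending only on $m$ and $\cA$, with the following property. For any $r\ge2$ and $\zeta,\eta>0$ there exist $\varepsilon,t_0,K_0>0$ such that, if $N\ge K\ge K_0$, the next statement holds for a set of wirings of probability at least $1-e^{-W}$.

For any $\varepsilon$-even, $\zeta$-separated initial lists, with probability at least $1-e^{-W}$ over the stimulus,
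\begin{equation}\label{main}
\bigl|Z_I([t,t+1))-c_{|I|}\bigr|\le\eta\qquad\text{for all $I$ and all $t\in[t_0,e^W]$.}
\end{equation}

If $m=2$, then all $c_k=1$, and separation need not be assumed. If $m\ge3$, then $c_2$ is the unique root in $(0,1)$ of $\Psi(q)=q$, with $\Psi$ given by (\ref{Psi}) below, and $c_k\ge c\,(\ln k)^{-(m-1)^2}$ for some $c>0$ and all $k\ge2$.
\end{theorem}

Thus $c_k$ is the fraction of the spikes of one trial that recur in each of $k-1$ other trials.

\begin{theorem}\label{T2}
Let the reset be complete and $m\ge3$. Then $c_2(2-c_2)^{m-1}=1$, and the further $c_k$ are determined recursively by
\begin{equation}\label{rec}
c_k=u_k^{-(m-1)},\qquad u_k=\sum_{j=1}^k(-1)^{j-1}\binom kj c_j,\qquad u_k\ge2-c_2 .
\end{equation}
The sum $H=\sum_{k\ge1}c_k/k$ is finite, and
\begin{equation}\label{loglaw}
c_k\sim\bigl((m-1)!\bigr)^{m-1}\left(\frac{H}{\ln k}\right)^{(m-1)^2},\qquad k\to\infty .
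\end{equation}
\end{theorem}

For $m=3$ this gives $c_2=(3-\sqrt5)/2\approx0.382$, $c_3\approx0.230$ and $c_4\approx0.165$. For $m=4$ it gives $c_2\approx0.161$.

\begin{theorem}\label{T3}
Consider one trial with an $\varepsilon_K$-even initial list, where $N\ge K\to\infty$ and $\varepsilon_K\to0$. Multiply by $\nu$ the spike times in $[0,\infty)$ of a uniformly chosen neuron. For wirings in a set of probability tending to $1$, the resulting stream converges in distribution to the Poisson stream of unit intensity.
\end{theorem}

\subsection{Proof outline}

Take complete reset, and suppose for the moment that inhibition is a Poisson stream of high intensity $\mu x$. A neuron then fires when $m$ excitatory impulses fall between two inhibitory ones, which happens at a rate close to $\nu x^{-n}$. Self-consistency gives $x=1$.

Let two trials share a fraction $q$ of their spikes. A spike occurs in both if its $m$ impulses avoid the union of the two inhibitory streams, whose intensity is $\mu(2-q)$. The new shared fraction is therefore $(2-q)^{-n}$. This map has slope $n=m-1$ at $q=1$, so full agreement is repelling for $m\ge3$. Section \ref{SPhi} shows that the slope is the same for every $\cA$.

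The difficulty is that the same lines are used over and over, so the activity becomes dependent on the wiring. We use the sparseness of firing. Up to rounding, the spikes that are in the lines at one moment can be arranged in only $\exp O(M\ln K)$ ways. An average over the $N\gg M$ target neurons deviates with a probability small enough for a union bound over all these arrangements. One wiring therefore imitates Poisson inhibition for all of them at once (Sec.~\ref{Swire}).

The stimulus then gives a law of large numbers on short time slots (Sec.~\ref{Sslot}). The result is an integral equation whose error is uniformly small over an exponentially long time. It is analyzed in Secs.~\ref{Sone}--\ref{Slog}.

\subsection{The proof}

The number $r\ge1$ is fixed, and $b=\ln K$. Positive constants $C,c$ may depend on the model and on $r$, but not on $N$, $K$, $\varepsilon$, time or the initial lists. The symbol $o(\cdot)$ refers to $K\to\infty$, uniformly in $N\ge K$ and in the spike configurations considered. We take $K$ large whenever needed.

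Besides the inequalities of Hoeffding and Bernstein, we use the Chernoff bound
\begin{equation}\label{cher}
\PP(S\ge y)\le(e\,\EE S/y)^y,\qquad y\ge\EE S,
\end{equation}
valid if $S$ is Poisson or a sum of independent indicators. We also use that a set of size $Q$ has at most $(eQ/y)^y$ subsets of size at most $y$, for $1\le y\le Q$.

\subsubsection{Structure of the function $\Phi$}\label{SPhi}

Let $v_J\ge0$ denote a rate of spikes that occur in exactly the trials of $J$, and put $x_I=\sum_{J\supset I}v_J$. By inclusion and exclusion, $x=(x_I)$ determines $v=(v_J)$ linearly. Let $\cD$ be the compact convex set of those $x$ for which all $v_J\ge0$ and all $x_a\in[1/2,2]$.

For $x\in\cD$ and $w\in[0,\infty)^n$, take independent Poisson variables $\Pi_{J,\alpha}$ with means $v_Jw_\alpha$. Let $z^a$ be the vector with coordinates $z^a_\alpha=\sum_{J\ni a}\Pi_{J,\alpha}$. Define
\begin{equation}\label{Phi}
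\Phi_I(x)=\frac1A\int_{[0,\infty)^n}\PP\bigl(z^a\in\cA\text{ for all }a\in I\bigr)\,dw .
\end{equation}
Since $\cA$ is finite, with $|w|=\sum_\alpha w_\alpha$ we have
\begin{equation}\label{dom}
\PP(z^a\in\cA)\le Ce^{-|w|/4}.
\end{equation}
For two trials put
\begin{equation}\label{Psi}
\Psi(q)=\Phi_{12}(x)\quad\text{at}\quad x_1=x_2=1,\quad x_{12}=q\in[0,1].
\end{equation}

\begin{lemma}\label{LPhi}
(i) $\Phi$ is continuously differentiable on $\cD$. The component $\Phi_I$ depends only on the $x_G$ with $G\subset I$, and $\Phi_a(x)=x_a^{-n}$.

(ii) If $a,a'\in I$ are distinct, then $|\partial\Phi_I/\partial x_I|\le\partial\Phi_{aa'}/\partial x_{aa'}$.

(iii) $\Psi$ is increasing and strictly convex, $\Psi(0)>0$, $\Psi(1)=1$ and $\Psi'(1)=n$.
\end{lemma}

\pf For every integer $z\ge0$ one has $\int_0^\infty e^{-xw}(xw)^z\,dw/z!=1/x$. This gives $\Phi_a=x_a^{-n}$.

Let $f$ be the indicator of $\cA$, and $\nabla_\alpha f(z)=f(z+e_\alpha)-f(z)$, where $e_\alpha$ is a unit vector. The derivative of an expectation in the mean of a Poisson variable is the expected change caused by raising that variable by one. Raising $\Pi_{J,\alpha}$ changes $\prod_{a\in I}f(z^a)$ by
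$$
\sum_{G\subset I\cap J}\ \prod_{a\in G}\nabla_\alpha f(z^a)\prod_{a\in I\setminus G}f(z^a).
$$
Multiply by $w_\alpha\,dv_J$, sum over $\alpha$ and $J$, and use $\sum_{J\supset G}dv_J=dx_G$. We obtain, for $G\subset I$,
\begin{equation}\label{russo}
\frac{\partial\Phi_I}{\partial x_G}=\frac1A\sum_\alpha\int w_\alpha\,\EE\Bigl[\prod_{a\in G}\nabla_\alpha f(z^a)\prod_{a\in I\setminus G}f(z^a)\Bigr]dw ,
\end{equation}
and the other partial derivatives vanish. The bound (\ref{dom}) justifies differentiation under the integral. This proves (i).

The function $-\nabla_\alpha f$ takes only the values $0$ and $1$. Hence the modulus of (\ref{russo}) with $G=I$ can only decrease when $I$ grows. This proves (ii), and shows also that $\Psi'\ge0$.

At $q=1$ we have $z^1=z^2$. So $\Psi(1)=1$, and by (\ref{russo}) $\Psi'(1)$ equals $-\partial\Phi_1/\partial x_1$ at $x_1=1$, which is $n$. Clearly $\Psi(0)>0$. Differentiating once more in the same way,
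$$
\Psi''(q)=\frac1A\sum_{\alpha,\alpha'}\int w_\alpha w_{\alpha'}\,\EE\bigl[\nabla_\alpha\nabla_{\alpha'}f(z^1)\,\nabla_\alpha\nabla_{\alpha'}f(z^2)\bigr]dw .
$$
Given their common part $\Pi_{12}$, the vectors $z^1,z^2$ are independent and identically distributed. Each expectation is therefore the mean square of a conditional expectation. If $\Pi_{12}$ is a maximal element of $\cA$, that conditional expectation equals $e^{-(1-q)|w|}>0$. Thus $\Psi''>0$ on $(0,1]$. $\Box$\medskip

It follows that for $m=2$ one has $\Psi(q)>q$ on $[0,1)$, and we put $c_2=1$. For $m\ge3$ the equation $\Psi(q)=q$ has exactly one root $c_2$ in $(0,1)$, and
\begin{equation}\label{slope}
\Psi'(c_2)<1 .
\end{equation}

\subsubsection{Structure of inhibitory trains in a typical wiring}\label{Swire}

Put $h=\delta/2$. The intervals $[kh,(k+1)h)$, $k\ge0$, are called {\it slots}. Divide each slot into $\lceil h\mu/b^2\rceil$ equal half-open {\it cells}. Their length is $\ell\sim b^2/\mu$. With $\Lambda=2n\ell$ we have
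\begin{equation}\label{sizes}
\Lambda^n\le C\nu b^{2n},\qquad \Lambda^m\le Cb^{2m}/K,\qquad M\Lambda+N\Lambda^m=o(W).
\end{equation}
A pair (neuron, cell) is {\it starved} if, in some trial, fewer than $L$ inhibitory impulses reach the neuron during the cell.

A set of at most $Wb^2$ neurons is called {\it small}. Since $\ln(N/W)\le Cb$, there are at most $\exp(CWb^3)$ small sets.

In this section the slot is $[0,h)$; all definitions are carried to other slots by translation. Let $R=(R^1,\dots,R^r)$ be trains of inhibitory arrivals at one neuron, one train for each trial. For $u\in[0,h]$, let $X_I(u;R)$ be $\lambda^m$ times the Lebesgue measure of the set of tuples
$$
0\le t_1<\dots<t_m<u,\qquad t_m-t_1\le\Lambda,
$$
that are admissible for every $R^a$ with $a\in I$. Three bounds follow from the definition.
\begin{itemize}
\item[(X1)] $X_I\le C\Lambda^n$.
\item[(X2)] Adding one arrival changes $X_I$ by at most $C\Lambda^m$, since only tuples surrounding it are affected.
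\item[(X3)] Moving one arrival by at most $1/K$ changes $X_I$ by at most $C\Lambda^n/K$, since it must cross one of the $t_\alpha$.
\end{itemize}
For a continuous path $x:[0,h]\to\cD$ put
$$
D(R,x)=\max_I\ \sup_{0\le u\le h}\Bigl|X_I(u;R)-\nu\int_0^u\Phi_I(x(t))\,dt\Bigr| .
$$

Let $C_0=r2^{m+2}/h$. A {\it pattern} $\sigma$ is a set of at most $C_0M$ triples $(j,s,J)$ with distinct neurons $j$ and with $s\in[-1,0)$. The triple stands for a spike of $j$ at time $s$ in exactly the trials of $J$. Every line from $j$ to $i$, with delay $d$ say, then gives an arrival at $s+d$ in those trials. Let $R_i^\sigma$ be the resulting trains at neuron $i$, and
$$
x_I^\sigma(t)=\frac1M\sum_{(j,s,J)\in\sigma,\ J\supset I}\rho(t-s).
$$

\begin{lemma}\label{Lwire}
With probability at least $1-e^{-W}$, the wiring has the following two properties.

(i) At most $6KWb^2$ lines leave any small set.

(ii) For every pattern $\sigma$ with all $x_a^\sigma\in[2/3,3/2]$ on $[0,h]$, the trains $R_i^\sigma$ leave at most $rM$ starved pairs in the slot, and
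$$\sum_{i=1}^ND(R_i^\sigma,x^\sigma)=o(M).$$
\end{lemma}

\pf The number of lines leaving a given small set is Poisson with mean at most $KWb^2$. By (\ref{cher}), (i) fails with probability at most $\exp(CWb^3-3KWb^2)$.

For (ii), consider first {\it grid patterns}. These are the patterns with all times in $-1+K^{-1}\mathbb Z$ and with $x^\sigma(t)\in\cD$ on $[0,h]$. There are at most $CNK$ possible triples, hence at most $\exp(CMb)$ grid patterns. Fix one of them.

Its source neurons are distinct. So, by Prop1, the arrivals at $i$ that come from triples with label $J$ form a Poisson process of intensity $(K/N)Mv_J^\sigma(t)=\mu v_J^\sigma(t)$. These processes are independent for different pairs $(i,J)$. The functions $v^\sigma_J$ have Lipschitz constant at most $C$.

In a given trial, the middle half of a cell receives fewer than $L$ arrivals with probability at most $e^{-b^2/6}$. These events are independent over the at most $CN\mu=CKM$ pairs (neuron, cell). By (\ref{cher}), the probability that $M$ or more of them occur is at most
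\begin{equation}\label{starv}
\bigl(CKe^{-b^2/6}\bigr)^M\le e^{-Mb^2/7}.
\end{equation}

Next we compute $\EE X_I(u;R_i^\sigma)$ in the variables $t=t_m$ and $w_\alpha=\mu(t_{\alpha+1}-t_\alpha)$. The factor before the integral becomes $\lambda^m\mu^{-n}=\nu/A$, and $w$ ranges over $|w|\le\mu\min(\Lambda,t)$. The number of arrivals with label $J$ in gap $\alpha$ is Poisson with mean $w_\alpha v_J^\sigma(t)+O(|w|^2/\mu)$. The integrand obeys the bound (\ref{dom}), and $\mu\Lambda\to\infty$, while $\Lambda\to0$. Consequently
$$
\EE X_I(u;R_i^\sigma)=\nu\int_0^u\Phi_I(x^\sigma(t))\,dt+o(\nu).
$$

At fixed $t_m$, the integral over $t_1,\dots,t_n$ in the definition of $X_I$ is at most $C\Lambda^n$. It depends only on the arrivals in $[t_m-\Lambda,t_m]$. So the variance of $X_I(u;R_i^\sigma)$ is at most $C\Lambda^{2n+1}=o(\nu^2)$. Since $X_I$ increases in $u$ and $\Phi$ is bounded, we can apply these estimates on a fixed, arbitrarily fine partition of $[0,h]$. This gives $\EE D(R_i^\sigma,x^\sigma)=o(\nu)$.

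The $N$ variables $D(R_i^\sigma,x^\sigma)$ are independent, and by (X1) they are at most $C\nu b^{2n}$. By Hoeffding's inequality, their sum exceeds its mean by $M/b$ with probability at most
\begin{equation}\label{hoeff}
\exp\bigl(-cNb^{-4n-2}\bigr).
\end{equation}
Here $N=M/\nu\ge cMK^{1/2}$. Therefore (\ref{starv}) and (\ref{hoeff}), summed over all trials and grid patterns, give at most $e^{-M}$. Exclude these events and the failure of (i). Their total probability is less than $e^{-W}$.

Now take any pattern as in (ii), and round its times down to the grid. This changes $x^\sigma$ by $O(1/K)$, so the result is a grid pattern. Each arrival moves by at most $1/K<\ell/4$. Hence an arrival that lies in the middle half of a cell after rounding was in that cell before. This bounds the number of starved pairs.

Splitting the source neurons into small sets shows, by (i), that at most $CKM$ lines leave them. By (X3) and the Lipschitz property of $\Phi$, rounding changes $\sum_iD$ by at most $CM\Lambda^n+CM/K=o(M)$. $\Box$\medskip

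From now on we fix a wiring with these properties, and $\varepsilon$-even initial lists with $\varepsilon\le1$. All probabilities refer to the stimulus. The inhibitory arrivals in a slot are determined by the stimulus before that slot, because $h<\delta$. In particular, almost surely none of them coincides with an excitatory impulse.

\subsubsection{Form of the spike counts in one slot}\label{Sslot}

For the actual trials define the continuous functions
$$
x_I(t)=\int\rho(t-s)\,Z_I(ds),\qquad t\ge0 .
$$
A {\it cluster} is a tuple $t_1<\dots<t_m$ of excitatory impulses of one neuron with $t_m-t_1\le\Lambda$. We say that it ends at $t_m$. A neuron is {\it irregular} in slot $k$ if at least one of the following holds.
\begin{itemize}
\item[(a)] It has an excitatory impulse at a time $t$ in the slot such that $[t-2\Lambda,t]$ contains a cell starved for this neuron.
\item[(b)] It has a cluster ending at a time $t$ in the slot, and at least one of three things happens: $t<kh+2\Lambda$; the interval $[t-2\Lambda,t]$ contains more than $m$ of its excitatory impulses; the interval $[t-2,t)$ contains its initial spike or the end of another of its clusters.
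\end{itemize}

\begin{lemma}\label{Lreg}
For a neuron that is regular in a slot, at most one cluster ends in that slot, and this cluster lies inside the slot. In any trial, the neuron fires in the slot only at the end of that cluster, and does so if and only if the cluster is admissible in that trial.
\end{lemma}

\pf The first assertion follows from the failure of (b).

Suppose that the neuron fires at time $t$ in the slot. By Cond2 and Cond3, there is an excitatory impulse at $t$, and neither it nor any of its $m-2$ immediate predecessors is fresh. Go backwards through the $n$ gaps that precede these impulses. If some gap were longer than $2\ell$, the first such gap met would contain a cell lying in $[t-\Lambda,t]$. That cell is not starved, since (a) fails. The impulse closing the gap would then be fresh, which is impossible. So a cluster ends at $t$.

Conversely, let a cluster end at $t$. Its impulses are consecutive. The interval $[t-2\Lambda,t-\Lambda)$ contains no excitatory impulse, and it contains a cell that is not starved. So the first impulse of the cluster is fresh. As $\Lambda\le\tau_0$, Cond3 applies. $\Box$\medskip

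Call slot $k$ {\it typical} if
\begin{itemize}
\item[(T1)] it contains at most $rM$ starved pairs;
\item[(T2)] at most $2Wb$ neurons are irregular in it;
\item[(T3)] every small set receives at most $M/b$ excitatory impulses in it;
\item[(T4)] $\bigl|Z_I([kh,u))-\int_{kh}^u\Phi_I(x(t))\,dt\bigr|\le\varepsilon$ for all $I$ and $u\in[kh,(k+1)h]$.
\end{itemize}
Let $E_k$ be the event that all $x_a\in[3/4,5/4]$ on $[0,(k+1)h]$ and that the slots $0,\dots,k-1$ are typical. It is determined by the stimulus before time $kh$.

\begin{lemma}\label{Lslot}
If $K$ is large enough, depending on $\varepsilon$, then for every $k$
$$\PP(E_k\text{ holds and slot $k$ is not typical})\le4e^{-Wb}.$$
\end{lemma}

\pf Assume $E_k$. Let $\mathcal U$ be the set of neurons that are irregular in some slot meeting $[kh-2,kh)$. By (T2) it has at most $CWb$ elements, so it is small.

By Lemma \ref{Lreg} and the last clause of (b), a neuron outside $\mathcal U$ has at most one spike time in $[kh-2,kh)$, over all trials. If that time lies in $[kh-1,kh)$, the spike finds all its lines empty. Let $\sigma$ consist of the spikes in $[kh-1,kh)$ of the neurons outside $\mathcal U$. By (T4), evenness and $\Phi_a\le2^n$, there are at most $C_0M$ of them. So $\sigma$ is a pattern. Its trains coincide, during slot $k$, with the actual arrivals from outside $\mathcal U$.

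By (T3) and Cond2, the neurons of $\mathcal U$ have at most $CM/b$ spikes in $[kh-1,kh)$, initial ones included. Hence $x^\sigma=x+O(1/b)$ on the slot, and Lemma \ref{Lwire}(ii) applies to $\sigma$.

By Prop2, a line delivers at most one impulse per slot in each trial. By Lemma \ref{Lwire}(i), the set $\mathcal U$ therefore adds at most $CKWb^2$ arrivals. They cannot create starved pairs, so (T1) holds. By (X2) and (\ref{sizes}), they change $\sum_iD$ by at most $CWb^{2m+2}=CM/b$. Thus the actual trains $R_i$ in slot $k$ satisfy
\begin{equation}\label{actual}
\sum_iD(R_i,x)=o(M).
\end{equation}

Given the past, the number of impulses described in (a) is Poisson. Its mean is at most $CM\Lambda$, by (T1) for this slot and for the previous one, if there is one.

The events (b) are independent for different neurons, and we bound them without conditioning. For one neuron, the expected number of clusters ending in $[kh,kh+2\Lambda)$ is at most $C\Lambda^m$. In a time interval of bounded length, the same bound holds for groups of $m+1$ impulses within distance $2\Lambda$. It also holds for pairs of distinct clusters: overlapping pairs contribute $C\Lambda^m$, and disjoint ones $C\Lambda^{2n}\le C\Lambda^m$. The clause about initial spikes concerns at most $CM$ neurons, each with probability at most $C\Lambda^n$. By (\ref{sizes}), the expected number of neurons satisfying (b) is $o(W)$. Applying (\ref{cher}) to (a) and to (b), we see that (T2) fails with probability at most $2e^{-Wb}$.

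A small set receives on average at most $CWb^2$ impulses in a slot, whereas $M/b\ge Wb^6$. By (\ref{cher}) and a union bound, (T3) fails with probability at most $e^{-Wb}$.

It remains to check (T4). Fix $I$. Let $Y_i(u)$ be the number of clusters of neuron $i$ that lie in $[kh,u)$ and are admissible in all trials of $I$. Given the past, these variables are independent over $i$. The $m$-th factorial moment density of a Poisson stream is $\lambda^m$, so their means are $X_I(u;R_i)$. The above count of pairs gives $\EE[Y_i(Y_i-1)\mid\text{past}]\le C\Lambda^m$. Therefore
\begin{equation}\label{bern}
\bigl|\PP(Y_i(u)\ge1\mid\text{past})-X_I(u;R_i)\bigr|\le C\Lambda^m .
\end{equation}
By (\ref{actual}), the sum $\sum_i\one\{Y_i(u)\ge1\}$ has conditional mean $M\int_{kh}^u\Phi_I(x)\,dt+o(M)$.

Apply Bernstein's inequality at the points of a partition of mesh $c\varepsilon$, and use monotonicity in $u$. For all $I$ and $u$ the sum is within $\varepsilon M/2$ of $M\int_{kh}^u\Phi_I(x)\,dt$, except with probability $C\varepsilon^{-1}e^{-c\varepsilon^2M}\le e^{-Wb}$. By Lemma \ref{Lreg}, this sum differs from $MZ_I([kh,u))$ only through irregular neurons. Under (T2) and (T3) the difference is at most $2Wb+M/b=o(M)$. $\Box$

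\subsubsection{The asynchronous state persists}\label{Sone}

Suppose that $E_k$ holds and slot $k$ is typical. Integrate (T4) by parts against the Lipschitz function $\rho$. Since $\rho$ vanishes below $\delta=2h$, we obtain for all $t\le(k+2)h$
\begin{equation}\label{volt}
x_I(t)=\int_{[-1,0)}\rho(t-s)\,Z_I(ds)+\int_0^t\rho(t-s)\,\Phi_I(x(s))\,ds+O(\varepsilon).
\end{equation}
The error is uniform in $t$, because only boundedly many slots contribute to each value.

Put $\xi=x_a-1$, and let $*$ denote convolution on $[0,\infty)$. By evenness and $\Phi_a=x_a^{-n}$, Eq.~(\ref{volt}) becomes
$$
\xi+n\rho*\xi=O(\rho*\xi^2)+O(\varepsilon).
$$
The Paley--Wiener theorem \cite[Ch.~2]{Gripenberg} states that an integrable kernel on $[0,\infty)$, whose Laplace transform omits the value $-1$ in the closed right half-plane, has an integrable resolvent. By Prop4 it applies to $n\rho$. Hence $\Theta(t)=\sup_{[0,t]}|\xi|$ satisfies $\Theta\le C(\Theta^2+\varepsilon)$. This function is continuous, and $\Theta(0)=O(\varepsilon)$. For small $\varepsilon$ it follows that
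\begin{equation}\label{stab}
|x_a(t)-1|\le C\varepsilon .
\end{equation}
In particular, $E_{k+1}$ holds.

The event $E_0$ holds by evenness. Summing Lemma \ref{Lslot} over $k$, we find that all slots meeting $[0,e^W+1]$ are typical, except with probability $Ce^{W-Wb}\le e^{-W}$. On this event (\ref{volt}) and (\ref{stab}) hold throughout $[0,e^W+1]$. In the next two sections we work on this event, and all times lie in this interval.

\subsubsection{The difference between two trials cannot be eliminated for $m\ge3$}\label{Stwo}

Fix $a\ne a'$, and put
$$
y(t)=1-\min(x_{aa'}(t),1),\qquad \psi(y)=1-\Psi(1-y).
$$
By Lemma \ref{LPhi}, $\psi$ is an increasing, strictly concave map of $[0,1]$ into itself, with $\psi(0)=0$ and $\psi'(0)=n$. Its iterates $\psi^{\circ j}(y)$ converge to $1-c_2$ for every $y\in(0,1]$.

Subtract the equations (\ref{volt}) for $\{a\}$ and $\{a,a'\}$, and use (\ref{stab}). This gives
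\begin{equation}\label{yeq}
y=g+\rho*\psi(y)+O(\varepsilon).
\end{equation}
Here $g\ge0$ is the contribution of the spikes of list $a$ that are missing from list $a'$. It vanishes for $t\ge1$. Starting from $y\le1$, induction on $j$ gives
\begin{equation}\label{upper}
y(t)\le\psi^{\circ j}(1)+C_j\varepsilon,\qquad t\ge j .
\end{equation}
For $m=2$ the iterates tend to $0$, and nothing more is needed.

Let $m\ge3$. We may assume that $4\varepsilon\le\zeta\le1$. By evenness and separation, at least $\zeta M/2$ of the missing spikes lie in $[-1+\zeta/4,0)$. Hence
$$
\int_0^1g(t)\,dt\ge\frac\zeta2\int_{1-\zeta/4}^1\rho(t)\,dt>0 .
$$
Concavity gives $\psi(y)\ge\psi(1)y$. Iterating (\ref{yeq}), we get
$$y\ge\psi(1)^j\rho^{*j}*g-C_j\varepsilon.$$
The density $\rho$ is positive on some interval. So, for a suitable fixed $j$, the continuous function $\rho^{*j}$ is positive on an interval $[t_1-1,t_1+1]$. For small $\varepsilon$ it follows that $y\ge y_0$ on $[t_1,t_1+1]$, where $y_0\in(0,1-c_2)$ depends on $\zeta$ but not on $\varepsilon$.

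Since $\psi(y_0)>y_0$, Eq.~(\ref{yeq}) with small $\varepsilon$ extends the bound $y\ge y_0$, in steps of length $\delta$, to all $t\ge t_1$. A further induction gives
\begin{equation}\label{lower}
y(t)\ge\psi^{\circ j}(y_0)-C_j\varepsilon,\qquad t\ge t_1+j .
\end{equation}
In (\ref{upper}) and (\ref{lower}) choose first $j$ large and then $\varepsilon$ small. We conclude that, for every $m\ge2$, the function $x_{aa'}$ stays within any prescribed distance of $c_2$ after a time independent of $N$ and $K$.

\subsubsection{Form of the limit for any number of trials}\label{Smany}

Let $m=2$. Then $x_a\ge x_I\ge x_a-\sum_{a'\in I\setminus\{a\}}(x_a-x_{aa'})$ for $a\in I$. So $x(t)$ stays as close as we wish to the point $x^*$ with all coordinates equal to $1$. This is a fixed point of $\Phi$.

Let $m\ge3$, and consider
$$
\cD_*=\{x\in\cD:\ x_a=1\text{ and }x_{aa'}=c_2\text{ for all }a\ne a'\}.
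$$
This set is compact and convex. It contains the point with $v_{\{1,\dots,r\}}=c_2$, all $v_a=1-c_2$, and the other $v_J$ zero. The $v$-coordinates of $\Phi(x)$ are
\begin{equation}\label{vcoord}
\frac1A\int\PP\bigl(z^a\in\cA\text{ exactly for }a\in J\bigr)\,dw\ge0 .
\end{equation}
Hence $\Phi$ maps $\cD_*$ into itself, and by Brouwer's theorem it has a fixed point $x^*$ there.

By Lemma \ref{LPhi}, Eq.~(\ref{slope}) and the mean value theorem, there is $\vartheta<1$ such that
\begin{equation}\label{contr}
|\Phi_I(x)-x_I^*|\le\vartheta\,|x_I-x^*_I|+C\max_{G\subsetneq I}|x_G-x_G^*|,\qquad |I|\ge3,
\end{equation}
for all $x\in\cD$ whose coordinates $x_a,x_{aa'}$ are close enough to $1,c_2$. Induction on $|I|$ shows that $x^*$ is the only fixed point in $\cD_*$. It is therefore invariant under permutations of the trials, and it is compatible with deleting a trial. Thus $x_I^*=c_{|I|}$ for one nonincreasing sequence $(c_k)$, which depends only on $m$ and $\cA$.

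Suppose that for $t\ge t'$ all coordinates $x_G(t)$ with $|G|<|I|$ are within a small $\eta'$ of $x^*_G$. Then (\ref{volt}) and (\ref{contr}) give
$$
|x_I(t)-x_I^*|\le2\vartheta^j+\frac{C(\eta'+\varepsilon)}{1-\vartheta},\qquad t\ge t'+j .
$$
Apply this for $|I|=3,\dots,r$ in turn, starting from Sec.~\ref{Stwo}. For small $\varepsilon$, the whole vector $x(t)$ stays within any prescribed distance of $x^*$ after a time $t_0$ independent of $N$ and $K$.

For every $m$, the estimate (\ref{main}) now follows from (T4) and $\Phi(x^*)=x^*$. The constant $K_0$ is chosen after $\varepsilon$.

It remains to bound $c_k$ from below. For the fixed point with $k\ge2$ trials put $u_k=\sum_Jv^*_J$. By inclusion and exclusion, this is the alternating sum in (\ref{rec}). Summing (\ref{vcoord}) over $J$ and using (\ref{dom}), we get
$$
u_k\le\int\min\bigl(1,Cke^{-|w|/4}\bigr)\,dw\le C'(\ln k)^n,
$$
with constants independent of $k$. Keeping in (\ref{Phi}) only the event that all $z^a$ vanish, we get
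\begin{equation}\label{void}
c_k\ge\frac1A\int e^{-u_k|w|}\,dw=\frac{u_k^{-n}}A\ge c\,(\ln k)^{-n^2}.
\end{equation}
Theorem \ref{T1} is proven. $\Box$

\subsubsection{Form of $c_k$ for complete reset}\label{Slog}

For $\cA=\{0\}$ we have $\Psi(q)=(2-q)^{-n}$, and the first inequality in (\ref{void}) is an equality. Also $u_k$, the rate of a union of $k$ trials, is nondecreasing in $k$. This proves (\ref{rec}).

By (\ref{rec}), the value of $u_k+(-1)^ku_k^{-n}$ is determined by $c_1,\dots,c_{k-1}$. The function $u+(-1)^ku^{-n}$ is strictly increasing for $u\ge2-c_2$, because $n(2-c_2)^{-n-1}=\Psi'(c_2)<1$. So the recursion determines $c_k$.

We turn to (\ref{loglaw}). Constants here do not depend on $k$. Nonnegativity of the $v_J^*$ means that
$$\sum_{i=0}^l(-1)^i\binom li c_{j+i}\ge0\qquad\text{for all }j\ge1,\ l\ge0 .$$
By Hausdorff's moment theorem \cite[Ch.~VII]{Feller}, there is a probability measure $\pi$ on $[0,1]$ with
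\begin{equation}\label{pi}
c_k=\int p^{k-1}\pi(dp).
\end{equation}
Then $u_k=U(k)$, where
$$
U(\theta)=\pi\{1\}+\pi\{0\}\,\theta+\int_{(0,1)}\bigl(1-(1-p)^\theta\bigr)\frac{\pi(dp)}p,\qquad\theta>0 .
$$
This is the Laplace exponent of a subordinator $(S_w)_{w\ge0}$, that is, $\EE e^{-\theta S_w}=e^{-wU(\theta)}$. The subordinator has drift $\pi\{0\}$, makes jumps of size $-\ln(1-p)$ with intensity $\pi(dp)/p$, and jumps to $+\infty$ at rate $\kappa=\pi\{1\}$.

Put $\omega(dw)=w^{n-1}dw/(n-1)!$ on $[0,\infty)$. Then $c_k=u_k^{-n}=\int\EE e^{-kS_w}\,\omega(dw)$. Inserting this into the alternating sum gives a second expression for $u_k$:
\begin{equation}\label{usub}
u_k=\int\EE\bigl[1-(1-e^{-S_w})^k\bigr]\,\omega(dw).
\end{equation}
As $k\to\infty$, the right-hand side tends to $\int e^{-\kappa w}\omega(dw)=\kappa^{-n}$, while $c_k\to\kappa$ by (\ref{pi}). So $\kappa=\kappa^{n^2}$. Since $n\ge2$ and $\kappa\le c_2<1$, we have $\kappa=0$.

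Next we show that $S_1$ has a finite mean. Let $T(y)$ be the intensity of jumps larger than $y$, and
$$V(y)=\pi\{0\}+\int_0^yT(s)\,ds .$$
Then $U(1/y)\le V(y)/y$, and $V(y)/y\to0$ as $y\to\infty$. Take $y\ge1$ and $k=\lceil e^y\rceil$. On $p>1-e^{-y}$ we have $p^k\ge c$, so (\ref{pi}) gives
$$T(y)\le Cc_k=Cu_k^{-n}.$$
Markov's inequality for $1-e^{-S_w/y}$ gives $\PP(S_w>y)\le2wV(y)/y$. On the event $S_w\le y$, the bracket in (\ref{usub}) is at least $1-1/e$. Restricting (\ref{usub}) to $w\le y/(4V(y))$, we get $u_k\ge c\,(y/V(y))^n$. Together these bounds give
\begin{equation}\label{boot}
T(y)\le C\bigl(V(y)/y\bigr)^{n^2}.
\end{equation}

Now $V'=T$ almost everywhere, and $V(y)/y\to0$. So (\ref{boot}) implies $V'\le V/(2y)$ for large $y$, whence $V(y)\le Cy^{1/2}$. Returning to (\ref{boot}) with $n^2\ge4$, we find $T(y)\le Cy^{-2}$. Therefore
$$
\EE S_1=V(\infty)=\int\frac{-\ln(1-p)}p\,\pi(dp)=\sum_{k\ge1}\frac{c_k}k=H<\infty ,
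$$
where the integrand equals $1$ at $p=0$.

By the law of large numbers, $S_w/w\to H$. Substitute $w=s\ln k$ in (\ref{usub}). The expectation tends to $1$ for $s<1/H$ and to $0$ for $s>1/H$. Since $U(1)=1$, it is at most $\min(1,k^{1-s})\le\min(1,2^{1-s})$. Dominated convergence gives
$$u_k\sim\frac1{n!}\left(\frac{\ln k}H\right)^n,$$
which is equivalent to (\ref{loglaw}). Theorem \ref{T2} is proven. $\Box$

\subsubsection{Form of the output stream of one neuron}

Take $r=1$ and a wiring from Lemma \ref{Lwire}. Fix $T>0$ and a small $\varepsilon>0$. Consider the first $\lceil T/(\nu h)\rceil$ slots, which end before time $e^W$.

Let $\chi_{ik}$ indicate that neuron $i$ has an admissible cluster inside slot $k$. Let $p_{ik}$ be the conditional probability of this, given the past. By (\ref{actual}), (\ref{bern}) and (\ref{stab}), on $E_k$ we have
$$\sum_i|p_{ik}-\nu h|\le C\varepsilon M .$$

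For each $i$ we use the coupling of \cite{Serfling}. With additional randomness, alter $\chi_{ik}$ with conditional probability $|p_{ik}-\nu h|$, so that the new indicator has conditional probability exactly $\nu h$. The new indicators are independent over $k$. For a uniformly chosen $i$, the probability that any of them was altered is at most $CT\varepsilon+e^{-W}$.

If all the slots are typical, then by (T2) the fraction of neurons that are irregular in any of them is at most $CTWb/M=o(1)$. By Lemma \ref{Lreg}, every other neuron fires exactly $\chi_{ik}$ times in slot $k$. After rescaling, the slots have length $\nu h\to0$, and the independent indicators converge to the unit Poisson stream on $[0,T]$. Since $\varepsilon$ and $T$ are arbitrary, Theorem \ref{T3} is proven. $\Box$

\section{Discussion and Conclusions}

Every neuron considered here is perfectly reliable when taken alone. In the highly connected asynchronous network, reliability is decided by the threshold. A small disagreement between trials is multiplied by $\Psi'(1)=m-1$ on each passage through the lines. This factor does not depend on the input intensity, the leak or the delays. It is also unchanged when the reset is made partial, because the network then raises the rate of inhibition. Threshold two, the case worked out in \cite{Kravchuk} and in the Appendix of \cite{Vid}, is exactly marginal.

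In \cite{Vid}, the effect of delayed inhibition is detected in the ISIs of a single neuron. In the present limit any finite number of successive ISIs become independent and exponential, for every $m$. The limiting ISI statistics thus cannot tell a network whose spikes are fixed by the stimulus from one whose spikes keep depending on the initial state.

The measure $\pi$ in (\ref{pi}) can be read as the distribution, over observed spikes, of the probability of recurring in another trial. For complete reset and $m\ge3$ it has no atom at $1$, yet its moments decay only logarithmically. Very reliable spikes therefore coexist with unreliable ones. This agrees qualitatively with the simulations of a different model in \cite{Lajoie}.

Some upper limit on time is necessary in Theorem \ref{T1}. For binding neurons with memory $\tau$, a pause of length $1+\tau$ in the whole stimulus makes all trials coincide, and such a pause occurs within a time $e^{O(N)}$. For this model, at fixed large $K$ and $m\ge3$, the lifetime of the disagreement is thus $e^{\Theta(N)}$.

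The theorems have definite limits. They concern large $K$ with a fixed neuron model, so that firing is sparse. For $m=2$ they do not assert exact merging of trials at finite $K$. They treat a fixed fraction of altered spikes, and not a single altered spike. They say nothing about starts far from the asynchronous state, or about delays that violate Prop4. For partial reset, only a lower bound on the decay of $c_k$ is proven.

\appendix

\section{Appendix}

We check Cond3 for the LIF neuron with partial reset. The voltage starts at $0$, decays with time constant $\tau$, and rises by $1$ at each excitatory impulse. When it exceeds $V_0$, the neuron fires and the voltage returns to $0$. An inhibitory impulse multiplies the voltage by $\beta\in[0,1)$. Let $m-1<V_0<m$, and put
$$
Q(z)=1+\sum_{\alpha=1}^n\beta^{z_\alpha+\dots+z_n},\qquad \cA=\{z:\ Q(z)>V_0\},
$$
with $0^0=1$. Assume that $V_0$ is not a value of $Q$. This excludes at most countably many $V_0$, and none if $\beta=0$.

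The function $Q$ is nonincreasing in each coordinate, $Q(0)=m$, and $Q(z)\le m-1+\beta^{z_1+\dots+z_n}$. Hence $\cA$ has the required properties, and $\inf_z|Q(z)-V_0|>0$.

Just before a fresh impulse the voltage is at most $\beta^LV_0$. For large $L$, this impulse and the next $m-2$ cannot cause a spike. If $t_m-t_1\le\tau_0$, the voltage at $t_m$ lies between $e^{-\tau_0/\tau}Q(z)$ and $Q(z)+\beta^LV_0$. So Cond3 holds for large $L$ and small $\tau_0$. For $\beta=0$ one may take $L=1$, and $\cA=\{0\}$.

For every $\cA$ the function $\Psi$ is rational. Integrating the generating function of $(z^1_\alpha,z^2_\alpha)$ over $w_\alpha$ in (\ref{Phi}) gives
$$
\Psi(q)=\frac1A\sum_{z,z'\in\cA}\ \prod_{\alpha=1}^nF(z_\alpha,z'_\alpha),
$$
where the numbers $F(i,j)$ are defined by
$$
\sum_{i,j\ge0}F(i,j)\,s^it^j=\frac1{2-q-qst-(1-q)(s+t)} .
$$

As an example, let $\beta=1/2$ and $V_0=2.4$. Then $m=3$, $\cA=\{(0,0),(1,0)\}$, and
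$$
\Psi(q)=\frac1{(2-q)^2}+\frac{(1-q)^2}{(2-q)^4}.
$$
Two trials share the fraction $c_2\approx0.487$ of their spikes, compared with $0.382$ for complete reset.

\begin{thebibliography}{99}

\bibitem{Bryant}
H.~L. Bryant and J.~P. Segundo, Spike initiation by transmembrane current: a white-noise analysis, {\em The Journal of Physiology} {\bf 260} (1976) 279--314.

\bibitem{Mainen}
Z.~F. Mainen and T.~J. Sejnowski, Reliability of spike timing in neocortical neurons, {\em Science} {\bf 268} (1995) 1503--1506.

\bibitem{London}
M.~London, A.~Roth, L.~Beeren, M.~H\"ausser and P.~E. Latham, Sensitivity to perturbations in vivo implies high noise and suggests rate coding in cortex, {\em Nature} {\bf 466} (2010) 123--127.

\bibitem{Derrida}
B.~Derrida and Y.~Pomeau, Random networks of automata: a simple annealed approximation, {\em Europhysics Letters} {\bf 1} (1986) 45--49.

\bibitem{Vreeswijk}
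C.~van Vreeswijk and H.~Sompolinsky, Chaotic balanced state in a model of cortical circuits, {\em Neural Computation} {\bf 10} (1998) 1321--1371.

\bibitem{Chatterjee}
S.~Chatterjee and R.~Durrett, Persistence of activity in threshold contact processes, an ``annealed approximation'' of random Boolean networks, {\em Random Structures and Algorithms} {\bf 39} (2011) 228--246; arXiv:0911.5339.

\bibitem{Monteforte}
M.~Monteforte and F.~Wolf, Reservoirs of stability: flux tubes in the dynamics of cortical circuits, arXiv:1102.5428 (2011).

\bibitem{Lajoie}
G.~Lajoie, K.~K. Lin and E.~Shea-Brown, Chaos and reliability in balanced spiking networks with temporal drive, {\em Physical Review E} {\bf 87} (2013) 052901; arXiv:1209.3051.

\bibitem{Stein}
R.~B. Stein, Some models of neuronal variability, {\em Biophysical Journal} {\bf 7} (1967) 37--68.

\bibitem{Vid}
A.~K. Vidybida, Fast {\it Cl}-type inhibitory neuron with delayed feedback has non-Markov output statistics, arXiv:1508.04624 (2015).

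\bibitem{Kravchuk}
K.~G. Kravchuk and A.~K. Vidybida, Firing statistics of inhibitory neuron with delayed feedback. II: Non-Markovian behavior, {\em BioSystems} {\bf 112} (2013) 233--248.

\bibitem{Vid2015}
A.~K. Vidybida, Activity of excitatory neuron with delayed feedback stimulated with Poisson stream is non-Markov, {\em Journal of Statistical Physics} {\bf 160} (2015) 1507--1518.

\bibitem{Benardo}
L.~S. Benardo, Separate activation of fast and slow inhibitory postsynaptic potentials in rat neocortex in vitro, {\em The Journal of Physiology} {\bf 476} (1994) 203--215.

\bibitem{Aldous}
D.~J. Aldous and A.~Bandyopadhyay, A survey of max-type recursive distributional equations, {\em The Annals of Applied Probability} {\bf 15} (2005) 1047--1110.

\bibitem{Amari}
S.~Amari, K.~Yoshida and K.~Kanatani, A mathematical foundation for statistical neurodynamics, {\em SIAM Journal on Applied Mathematics} {\bf 33} (1977) 95--126.

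\bibitem{Last}
G.~Last and M.~Penrose, {\em Lectures on the Poisson Process} (Cambridge University Press, 2017).

\bibitem{Brunel}
N.~Brunel and V.~Hakim, Fast global oscillations in networks of integrate-and-fire neurons with low firing rates, {\em Neural Computation} {\bf 11} (1999) 1621--1671.

\bibitem{Gripenberg}
G.~Gripenberg, S.-O. Londen and O.~Staffans, {\em Volterra Integral and Functional Equations} (Cambridge University Press, 1990).

\bibitem{Feller}
W.~Feller, {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edn. (Wiley, 1971).

\bibitem{Serfling}
R.~J. Serfling, A general Poisson approximation theorem, {\em The Annals of Probability} {\bf 3} (1975) 726--731.

\end{thebibliography}

\end{document}
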